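# A NEAR-OPTIMAL SELF-ADAPTIVE PROJECTION METHOD FOR GENERAL VARIATIONAL INEQUALITIES WITH A CONVEX POTENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding $u^*\in\mathbb R^n$ with

$$Q(u^*)\in\Omega,\qquad \langle v-Q(u^*),Tu^*\rangle\geqslant 0\qquad\forall v\in\Omega,$$

where $T$ is nonexpansive and $Q$ is $L$-Lipschitz and strongly monotone with respect to $T$ with modulus $\alpha$. Put $\kappa=L/\alpha$. When $T$ is the gradient of a convex function, we give an explicit projection method that needs neither $L$ nor $\alpha$ and inverts no operator. It reduces the error by a factor $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations, up to powers of $\log\kappa$. Apart from these logarithms, this is optimal among deterministic methods in large dimension. Existing analyses give the orders $\kappa^2$ or $\kappa^{3/2}$ on this class. The method also converges when $\alpha=0$, provided the potential is strongly convex and a solution exists.

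*Mathematics subject classification:* 90C33, 49J40, 65K15.

*Keywords and phrases:* General variational inequalities, monotone pairs, self-adaptive rules, Bregman distance, complexity.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and let $P_\Omega$ be the Euclidean projection onto it. A point solves the classical variational inequality of an operator $F$ on $\Omega$ exactly when it is fixed by $u\mapsto P_\Omega[u-\beta F(u)]$, where $\beta>0$. Iterating this map is Goldstein's method [7]. If $F$ is strongly monotone and Lipschitz with condition number $\kappa$, it takes $O(\kappa^2)$ steps to halve the error. A correction step of the kind used by Korpelevich [8] and Tseng [17] lowers this to $O(\kappa)$.

We seek the same gain for Noor's general variational inequality [13]: find $u\in\mathbb R^n$ with

$$Q(u)\in\Omega,\qquad \langle v-Q(u),Tu\rangle\geqslant0\qquad\forall v\in\Omega. \tag{1.1}$$

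The operators $T,Q:\mathbb R^n\to\mathbb R^n$ satisfy, for some $L>0$, $\alpha\geqslant0$ and all $u,v$,

$$\begin{gathered}\|Tu-Tv\|\leqslant\|u-v\|,\qquad \|Q(u)-Q(v)\|\leqslant L\|u-v\|,\\ \langle Tu-Tv,Q(u)-Q(v)\rangle\geqslant\alpha\|u-v\|^2.\end{gathered} \tag{1.2}$$

When $\alpha>0$ we write $\kappa=L/\alpha\geqslant1$.

Bnouhachem, Noor, Khalfaoui and Sheng [3] proposed a self-adaptive choice of $\beta$ in the iteration

$$u^{k+1}=u^k-\frac1\beta\big\{Q(u^k)-P_\Omega[Q(u^k)-\beta Tu^k]\big\}. \tag{1.3}$$

Their Theorem 4.2 asserts global convergence whenever $\alpha>0$, and their contraction factor corresponds to $O(\kappa^2\log(1/\varepsilon))$ iterations. The proof uses their identity (3.2), which requires $Tu^k=u^k$. It therefore covers $T=I$. For general $T$ the assertion is false (Example 5.1). Moreover, under (1.2) alone, no deterministic method that only evaluates $T$, $Q$ and $P_\Omega$ has a rate independent of $n$ (Example 5.2).

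To our knowledge, the best available bounds that are independent of $n$ are the following.

- For $T=I$, Tseng's method [17] attains the order $\kappa$, which is optimal [18]. Recent methods that need no Lipschitz constant are given in [14, 15].
- Nonlinear $T$ is covered by the theory of monotone pairs [1, 9, 10]. The forward–backward method of Le, Mazgouri and Théra [10, Theorem 3.1] solves an implicit problem involving $T$ at each step and has the order $\kappa^2$. Their Tseng-type method requires the operator playing the role of $T$ to be linear.
- If $T$ is the gradient of a $\mu$-strongly convex function, one can use mirror-prox [11], analysed through relative Lipschitzness [5]. The usual estimate of the relative Lipschitz constant is $L/\sqrt\mu$. Since $\mu$ can be of order $1/\kappa$ (Example 5.3), this gives the order $\kappa^{3/2}$.

We show that when $T$ is the gradient of a convex function and $\alpha>0$, an explicit self-adaptive method needs only

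$$O\Big(\kappa\,\big(1+\log\tfrac1\mu\big)^2\big(\log\tfrac1\varepsilon+\log^2 2\kappa\big)\Big)$$

iterations, where $1/\mu\leqslant\kappa$ holds automatically (Theorem 4.3). This extends the valid case of [3] from the identity to every nonexpansive convex gradient, and it lowers the exponent of $\kappa$ to its optimal value $1$. For strongly convex potentials, convergence persists when $\alpha=0$ (Theorem 4.2). Two corollaries treat the case where $Q$ is the gradient and $L$ is known, and the case of general $T$ when a suitable inverse can be evaluated.

The method combines known devices: the mirror-prox step [11], a predictor–corrector treatment of a multiplier as in [4], and the shortened correction step of [6]. The new ingredient is Lemma 2.4, which shows that monotonicity of the pair replaces the factor $1/\sqrt\mu$ by a squared logarithm. Its proof bounds a circulation around a triangle by a convexity gap, an idea related to Sherman's area convexity [16] for bilinear problems.

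Unless stated otherwise, we make the following assumptions.

**(A1)** Condition (1.2) holds, and the solution set $S^*$ of (1.1) is nonempty.

**(A2)** $T=\nabla f$ for a convex function $f$. If $\alpha=0$, then $f$ is strongly convex.

We let $\mu$ be the largest strong convexity modulus of $f$. It lies in $(0,1]$, by Lemma 2.2 when $\alpha>0$. We put

$$\ell:=1+\log(1/\mu).$$

Logarithms without a subscript are natural, and the constants in $O(\cdot)$ are absolute.

## 2. Preliminaries

We first recall standard facts about projections and conjugate functions; see [2]. We then prove the estimate on which the method rests.

LEMMA 2.1. *For $y\in\mathbb R^n$ and $q\in\Omega$, one has $q=P_\Omega[y]$ if and only if $\langle y-q,q-v\rangle\geqslant0$ for all $v\in\Omega$. Consequently, for any $\tau>0$, a point $u$ solves* (1.1) *if and only if $Q(u)=P_\Omega[Q(u)-\tau Tu]$.*

The Bregman distance of $f$ is $D(a,b)=f(a)-f(b)-\langle Tb,a-b\rangle$. It satisfies

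$$\frac\mu2\|a-b\|^2\leqslant D(a,b)\leqslant\frac12\|a-b\|^2,\qquad \frac12\|Ta-Tb\|^2\leqslant D(a,b), \tag{2.1}$$

and

$$\langle Tp-Tw,w-z\rangle=D(z,p)-D(z,w)-D(w,p). \tag{2.2}$$

When $\mu>0$, the map $T$ is a bijection. The conjugate $\omega=f^*$ then has the $1/\mu$-Lipschitz gradient $T^{-1}$, and its Bregman distance satisfies

$$D_\omega(Ta,Tb)=D(b,a). \tag{2.3}$$

LEMMA 2.2. *If $\alpha>0$, then $\mu\geqslant1/\kappa$.*

*Proof.* By (1.2) and the Cauchy–Schwarz inequality, $\|Tu-Tv\|\geqslant\kappa^{-1}\|u-v\|$. At almost every point the Jacobian of $T$ exists and is symmetric and positive semidefinite. Its eigenvalues are therefore at least $\kappa^{-1}$. Integrating along almost every segment and using continuity gives $\langle Tu-Tv,u-v\rangle\geqslant\kappa^{-1}\|u-v\|^2$ for all $u,v$. □

LEMMA 2.3. *Let $H$ be a symmetric matrix with spectrum in $[\mu,1]$. Let $A$ satisfy $\|A\|\leqslant L$ and $\langle Hv,Av\rangle\geqslant0$ for all $v$. Then*

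$$\|H^{1/2}AH^{-1/2}\|\leqslant5L\ell .$$

*Proof.* Put $B=H^{1/2}AH^{-1/2}$ and $m=1+\lfloor\log_4(1/\mu)\rfloor\leqslant\ell$. For $1\leqslant i\leqslant m$, let $E_i$ be the spectral subspace of $H$ for the interval $(4^{-i},4^{1-i}]$. These subspaces form an orthogonal decomposition of $\mathbb R^n$. The block $B_{ij}:E_j\to E_i$ satisfies

$$\|B_{ij}\|\leqslant 2^{1-i}\,L\,2^{j}.$$

Hence $\|B_{ii}\|\leqslant2L$, and $\|B_{ij}\|\leqslant L$ when $i>j$.

Since $\langle BH^{1/2}v,H^{1/2}v\rangle=\langle Av,Hv\rangle$, the matrix $Z=B+B^\top$ is positive semidefinite. Therefore

$$\|Z_{ij}\|\leqslant\big(\|Z_{ii}\|\,\|Z_{jj}\|\big)^{1/2}\leqslant4L.$$

For $i<j$ it follows that $\|B_{ij}\|=\|Z_{ij}-B_{ji}^\top\|\leqslant5L$. Thus $B$ is an $m\times m$ block matrix whose blocks all have norm at most $5L$, and so $\|B\|\leqslant5Lm$. □

Without the sign condition the norm can equal $L/\sqrt\mu$: take $H=\operatorname{diag}(1,\mu)$ and $A=Le_1e_2^\top$.

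The next lemma passes from matrices to nonlinear operators. It requires no continuity of their Jacobians. Define

$$\Sigma(z,w,p):=D(z,w)+D(z,p)+D(w,p).$$

LEMMA 2.4. *For all $z,w,p\in\mathbb R^n$,*

$$|\langle Q(z)-Q(w),Tp-Tw\rangle|\leqslant30L\ell^2\,\Sigma(z,w,p). \tag{2.4}$$

*Proof.* Put $M=Q\circ T^{-1}$ and $K=5L\ell$, and let $x_0=Tw$, $x_1=Tz$, $x_2=Tp$. By (2.3), we must show that

$$|\langle M(x_1)-M(x_0),x_2-x_0\rangle|\leqslant30L\ell^2\,\Sigma, \tag{2.5}$$

where $\Sigma=D_\omega(x_0,x_1)+D_\omega(x_2,x_1)+D_\omega(x_2,x_0)$.

*Reduction to smooth maps.* The Lipschitz map $T$ sends null sets to null sets. Hence, for almost every $x$, both $T$ and $Q$ are differentiable at $T^{-1}x$. Their Jacobians $H$ and $A$ there satisfy the hypotheses of Lemma 2.3, and $\nabla^2\omega(x)=H^{-1}$, $M'(x)=AH^{-1}$. Since

$$\langle M'(x)a,b\rangle=\big\langle (H^{1/2}AH^{-1/2})H^{-1/2}a,\,H^{-1/2}b\big\rangle,$$

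we have, almost everywhere and for all $a,b$,

$$|\langle M'a,b\rangle|\leqslant\frac K2\big(\langle\nabla^2\omega\,a,a\rangle+\langle\nabla^2\omega\,b,b\rangle\big),\qquad \nabla^2\omega\succeq I,\qquad\|M'\|\leqslant\frac L\mu. \tag{2.6}$$

These inequalities are preserved when $M$ and $\omega$ are convolved with the same nonnegative mollifier. The mollifications of $M$, $\omega$ and $\nabla\omega$ converge locally uniformly. It thus suffices to derive (2.5) for smooth $M$ and $\omega$ satisfying (2.6) everywhere.

*The edges of the triangle.* For $a,b\in\mathbb R^n$ write

$$J(a,b):=\int_0^1\langle M(a+t(b-a)),b-a\rangle\,dt=\langle M(a),b-a\rangle+e(b,a).$$

The remainder is

$$e(b,a)=\int_0^1(1-t)\langle M'(a+t(b-a))(b-a),b-a\rangle\,dt.$$

The same integral with $\nabla^2\omega$ in place of $M'$ equals $D_\omega(b,a)$. Hence (2.6) gives $|e(b,a)|\leqslant KD_\omega(b,a)$.

The circulation of $M$ around the triangle $x_0x_1x_2$ is

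$$\begin{aligned}\Gamma&=-J(x_1,x_0)+J(x_1,x_2)-J(x_0,x_2)\\&=\langle M(x_1)-M(x_0),x_2-x_0\rangle-e(x_0,x_1)+e(x_2,x_1)-e(x_2,x_0).\end{aligned}$$

Consequently

$$|\langle M(x_1)-M(x_0),x_2-x_0\rangle|\leqslant|\Gamma|+K\Sigma. \tag{2.7}$$

*The interior of the triangle.* Write its points as $x=\lambda_0x_0+\lambda_1x_1+\lambda_2x_2$, with $\lambda_i\geqslant0$ and $\sum\lambda_i=1$. Green's theorem in the parameter triangle gives

$$\Gamma=\iint c\,d\lambda_1d\lambda_2,\qquad c=\langle M'(x)a,b\rangle-\langle M'(x)b,a\rangle,$$

where $a=x_1-x_0$ and $b=x_2-x_0$. The area element is the same for any two of the three coordinates.

Let $v_k$ be the edge vector opposite $x_k$, and put $h_k=\langle\nabla^2\omega(x)v_k,v_k\rangle$. Since $c$ is bilinear and alternating in $(a,b)$, its absolute value is unchanged if $(a,b)$ is replaced by any two distinct edge vectors. Applying (2.6) to rescaled edge vectors yields

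$$|c|\leqslant K(\theta h_k+\theta^{-1}h_j)\qquad(j\ne k,\ \theta>0).$$

At an interior point, let $j,k$ index the two smallest coordinates and take $\theta=\lambda_j/\lambda_k$. This gives

$$|c|\leqslant K\sum_{k=0}^2\frac{\min_{i\ne k}\lambda_i}{\lambda_k}\,h_k. \tag{2.8}$$

The convex function $D_\omega(\cdot,x_1)$ takes values in $[0,\Sigma]$ on the triangle. Fix $k$ and $\lambda_k$, put $l=1-\lambda_k$, and parametrize the resulting chord by one of the other coordinates $s\in[0,l]$. The restriction $g(s)$ of $D_\omega(\cdot,x_1)$ to this chord satisfies $g''=h_k$. Integration by parts gives

$$\int_0^l\min(s,l-s)\,g''(s)\,ds=g(0)+g(l)-2g(l/2)\leqslant2\Sigma.$$

By (2.8), the integral of $|c|$ over the region $\min_i\lambda_i\geqslant\mu$ is therefore at most

$$3K\cdot2\Sigma\int_\mu^1\frac{d\lambda}{\lambda}=6K(\ell-1)\Sigma.$$

The remaining region has area at most $3\mu$. There the last two inequalities in (2.6) give

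$$|c|\leqslant\frac L\mu\big(\|x_0-x_1\|^2+\|x_2-x_1\|^2\big)\leqslant\frac{2L}\mu\Sigma.$$

Thus $|\Gamma|\leqslant(6K(\ell-1)+6L)\Sigma$. Substituting in (2.7) proves (2.5), because $5L\ell(6\ell-5)+6L\leqslant30L\ell^2$. □

## 3. Self-adaptive Method

In (1.3), the vector $Q(u^k)$ inside the projection serves as an estimate of $Q(u^*)$. We keep this estimate as a separate variable $\xi^k$ and add a correction step of half length.

ALGORITHM 3.1.

*Step 0.* Choose distinct points $u^0,u'\in\mathbb R^n$. Set $k=0$, $\xi^0=Q(u^0)$ and

$$\beta_{-1}=\frac{\|Q(u')-Q(u^0)\|}{\|u'-u^0\|}.$$

If this quotient vanishes, which is possible only when $\alpha=0$, set $\beta_{-1}=1$.

*Step 1.* Set $\beta=\beta_{k-1}$.

*Step 2.* Compute

$$w=u^k-\frac1\beta\big(Q(u^k)-\xi^k\big),\qquad \xi^+=P_\Omega\Big[\xi^k-\frac\beta8Tw\Big],\qquad p=u^k-\frac1{2\beta}\big(Q(w)-\xi^+\big).$$

*Step 3.* Test the inequalities

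$$\langle Q(u^k)-Q(w),Tp-Tw\rangle\leqslant\frac\beta4\,\Sigma(u^k,w,p), \tag{3.1}$$

$$\|Q(u^k)-Q(y)\|\leqslant\frac\beta2\|u^k-y\|\qquad\text{for all } y\in\{u^0,\dots,u^{k-1},w\}. \tag{3.2}$$

If either fails, double $\beta$ and return to Step 2.

*Step 4.* Set $\beta_k=\beta$, $w^k=w$, $\xi^{k+1}=\xi^+$ and $u^{k+1}=p$. Increase $k$ by one and return to Step 1.

REMARK 3.1. An iteration without a rejection uses one projection and two values each of $Q$, $T$ and $f$. Test (3.2) uses stored values of $Q$ and needs no further evaluation.

REMARK 3.2. Values of $f$ can be avoided. The function $\varphi(t)=\langle T(b+t(a-b))-Tb,a-b\rangle$ is nonnegative and nondecreasing on $[0,1]$, and its integral is $D(a,b)$. Hence the sums $s_m=\sum_{i=1}^m2^{-i-1}\varphi(1-2^{-i})$ satisfy

$$s_m\leqslant D(a,b)\leqslant2s_m+2^{-m}\|a-b\|^2.$$

Stop at the first $m\geqslant1$ with $2^{-m}\|a-b\|^2\leqslant s_m$. Then $D(a,b)/3\leqslant s_m\leqslant D(a,b)$. Also $m\leqslant\lceil\log_2(8/\mu)\rceil$, because $s_1\geqslant\mu\|a-b\|^2/8$.

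If these lower estimates are used in Step 3, every accepted step still satisfies (3.1). The constants $120$ and $240$ in the next lemma are tripled, and each trial costs $O(\ell)$ values of $T$. All later bounds on iterations and on values of $Q$ keep their order.

We now bound the parameters $\beta_k$.

LEMMA 3.1. *Both tests hold whenever $\beta\geqslant120L\ell^2$. The sequence $\{\beta_k\}$ is nondecreasing and bounded by*

$$\beta_{\max}:=\max\{\beta_{-1},\,240L\ell^2\},$$

*and the whole run contains at most $\log_2(\beta_{\max}/\beta_{-1})$ rejections. If $\alpha>0$, then $\alpha\leqslant\beta_{-1}\leqslant L$.*

*Proof.* For $\beta\geqslant120L\ell^2$, Lemma 2.4 gives (3.1), and the Lipschitz continuity of $Q$ gives (3.2). The parameter changes only by doubling a rejected value, which proves the next assertions. The last one follows from (1.2) and the Cauchy–Schwarz inequality. □

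## 4. Convergence Analysis

Fix $u^*\in S^*$, and put $\xi^*=Q(u^*)$, $\Sigma_k=\Sigma(u^k,w^k,u^{k+1})$ and

$$V_k:=D(u^k,u^*)+\frac2{\beta_k^2}\|\xi^k-\xi^*\|^2.$$

We begin with a descent inequality, and deduce from it first convergence and then the rate.

THEOREM 4.1. *Under* (A1) *and* (A2), *the iterates of Algorithm* 3.1 *satisfy*

$$V_{k+1}\leqslant V_k-\frac\alpha{2\beta_k}\|w^k-u^*\|^2-\frac14\Sigma_k-\frac1{\beta_k^2}\|\xi^{k+1}-\xi^k\|^2. \tag{4.1}$$

*Proof.* Write $z,w,p,\xi,\xi^+,\beta$ for $u^k,w^k,u^{k+1},\xi^k,\xi^{k+1},\beta_k$. Identity (2.2), applied to the points $z,p,u^*$, gives

$$D(p,u^*)-D(z,u^*)=\langle Tw-Tu^*,p-z\rangle+\langle Tp-Tw,p-z\rangle-D(z,p). \tag{4.2}$$

Since $\xi^+\in\Omega$, we have $\langle\xi^+-\xi^*,Tu^*\rangle\geqslant0$. Together with Lemma 2.1, this yields

$$\frac\beta8\langle\xi^+-\xi^*,Tw-Tu^*\rangle\leqslant\langle\xi-\xi^+,\xi^+-\xi^*\rangle. \tag{4.3}$$

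By the definition of $p$, (1.2) and (4.3),

$$\begin{aligned}\langle Tw-Tu^*,p-z\rangle&=-\frac1{2\beta}\langle Tw-Tu^*,Q(w)-\xi^*\rangle+\frac1{2\beta}\langle Tw-Tu^*,\xi^+-\xi^*\rangle\\&\leqslant-\frac\alpha{2\beta}\|w-u^*\|^2+\frac2{\beta^2}\big(\|\xi-\xi^*\|^2-\|\xi^+-\xi^*\|^2-\|\xi^+-\xi\|^2\big).\end{aligned} \tag{4.4}$$

Step 2 also gives

$$p-z=\frac12(w-z)+\frac1{2\beta}\big(Q(z)-Q(w)\big)+\frac1{2\beta}(\xi^+-\xi). \tag{4.5}$$

Take the inner product with $Tp-Tw$. Apply (2.2) to the first term, (3.1) to the second and Young's inequality to the third. Using (2.1) in the last line, we obtain

$$\begin{aligned}\langle Tp-Tw,p-z\rangle-D(z,p)&\leqslant-\frac12\Sigma_k+\frac18\Sigma_k+\frac1{\beta^2}\|\xi^+-\xi\|^2+\frac1{16}\|Tp-Tw\|^2\\&\leqslant-\frac14\Sigma_k+\frac1{\beta^2}\|\xi^+-\xi\|^2.\end{aligned} \tag{4.6}$$

Insert (4.4) and (4.6) in (4.2). Since $\beta_{k+1}\geqslant\beta$, inequality (4.1) follows. □

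THEOREM 4.2. *Under* (A1) *and* (A2), *with $\alpha=0$ allowed, the sequence $\{u^k\}$ converges to a solution of* (1.1) *from every starting point.*

*Proof.* By Lemma 3.1, $\beta_k$ is eventually equal to a constant $\beta$. By (4.1) and (2.1), the sequence $(u^k,\xi^k)$ is bounded, $u^k-w^k\to0$ and $\xi^{k+1}-\xi^k\to0$. Let $(\bar u,\bar\xi)$ be a cluster point. Passing to the limit in Step 2 gives

$$\bar\xi=Q(\bar u),\qquad\bar\xi=P_\Omega\Big[\bar\xi-\frac\beta8T\bar u\Big].$$

Hence $\bar u\in S^*$. With $u^*=\bar u$, the nonincreasing sequence $V_k$ tends to zero along a subsequence. It therefore tends to zero, and $u^k\to\bar u$. □

The following is our main result.

THEOREM 4.3. *Let* (A1) *hold with $\alpha>0$, and let $T$ be the gradient of a convex function. Then the solution $u^*$ is unique, $\ell\leqslant1+\log\kappa$, and for an absolute constant $C$,*

$$\|u^k-u^*\|\leqslant\exp\Big(C\log^22\kappa-\frac k{C\kappa\ell^2}\Big)\|u^0-u^*\|\qquad\forall k\geqslant0. \tag{4.7}$$

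*In particular, for $0<\varepsilon<1$, Algorithm* 3.1 *reaches $\|u^k-u^*\|\leqslant\varepsilon\|u^0-u^*\|$ using*

$$O\big(\kappa\ell^2(\log(1/\varepsilon)+\log^22\kappa)\big)$$

*projections and values of $Q$, $T$ and $f$, including rejected trials.*

*Proof.* The bound on $\ell$ is Lemma 2.2. Uniqueness will follow because (4.7) is proved for an arbitrary $u^*\in S^*$.

The accepted parameter may be much smaller than $L$, so (4.1) need not give the required contraction at each step. We argue instead on intervals where the parameter is constant. Put

$$a_k=\|u^k-u^*\|,\quad b_k=\|w^k-u^*\|,\quad c_k=\frac{\|\xi^{k+1}-\xi^k\|}{\beta_k},\quad\rho_k=a_k+b_k,$$

and let $P=570(\beta_{\max}+L)/\alpha$. By Lemma 3.1, $P=O(\kappa\ell^2)$ and $\beta_k\geqslant\alpha$.

*A summed estimate.* From (4.5) and (3.2) with $y=w^k$,

$$a_{k+1}\leqslant\tfrac34a_k+\tfrac14(3b_k+2c_k).$$

Convexity of the square and the Cauchy–Schwarz inequality give

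$$a_{k+1}^2\leqslant\tfrac34a_k^2+\tfrac{13}4(b_k^2+c_k^2).$$

Summing over $j\leqslant k<N$ yields

$$\sum_{k=j}^{N-1}a_k^2\leqslant4a_j^2+13\sum_{k=j}^{N-1}(b_k^2+c_k^2).$$

If $\beta_j=\dots=\beta_{N-1}=\beta$, then (4.1) bounds the last sum by $(2\beta/\alpha)(V_j-V_N)$. Since $\rho_k^2\leqslant2a_k^2+2b_k^2$, we get

$$\sum_{k=j}^{N-1}\rho_k^2\leqslant8a_j^2+\frac{56\beta}\alpha(V_j-V_N). \tag{4.8}$$

*An estimate by the endpoints.* Suppose that $j<N$ and $\beta_j=\dots=\beta_N=\beta$. For $j\leqslant k\leqslant N$, Step 2 gives $\|\xi^k-Q(u^k)\|=\beta\|u^k-w^k\|\leqslant\beta\rho_k$. Hence

$$\|\xi^k-\xi^*\|\leqslant(\beta+L)\rho_k. \tag{4.9}$$

Test (3.2) at iteration $N$, with $y=u^j$, gives

$$\|\xi^j-\xi^N\|\leqslant\beta(\rho_j+\rho_N)+\frac\beta2\|u^j-u^N\|\leqslant\frac{3\beta}2(\rho_j+\rho_N).$$

Using $\|x\|^2-\|y\|^2\leqslant2\|x\|\,\|x-y\|$, we deduce that

$$V_j-V_N\leqslant\frac12\rho_j^2+\frac{6(\beta+L)}\beta\rho_j(\rho_j+\rho_N)\leqslant\frac{10(\beta+L)}\beta(\rho_j^2+\rho_N^2).$$

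Substituting in (4.8) and adding $\rho_N^2$ gives

$$\sum_{k=j}^N\rho_k^2\leqslant P(\rho_j^2+\rho_N^2). \tag{4.10}$$

*Decay on one interval.* Suppose that $j\leqslant N$ and $\beta_j=\dots=\beta_N$. Let $h=\lfloor(N-j)/2\rfloor$ and $t=j+h$, and put

$$s_i=\sum_{|k-t|\leqslant i}\rho_k^2\qquad(0\leqslant i\leqslant h).$$

For $i\geqslant1$, inequality (4.10) on $[t-i,t+i]$ reads $s_i\leqslant P(s_i-s_{i-1})$. Therefore $\rho_t^2=s_0\leqslant e^{-h/P}s_h$.

Applying (4.8) with $N+1$ in place of $N$, and using $a_j^2\leqslant2\kappa V_j$, we find $s_h\leqslant PV_j$. By (2.1), (4.9) and $L/\beta_t\leqslant\kappa$, we also have $V_t\leqslant9\kappa^2\rho_t^2$. Since $V_N\leqslant V_t$ and $h\geqslant(N-j+1)/2-1$, it follows that

$$V_N\leqslant9e\kappa^2P\,\exp\Big(-\frac{N-j+1}{2P}\Big)V_j. \tag{4.11}$$

*Conclusion.* By Lemma 3.1, the indices $0,\dots,k$ split into at most $E=1+\log_2(\beta_{\max}/\alpha)$ intervals on which the parameter is constant. Apply (4.11) on each interval, and use the monotonicity of $V$ between them. This gives

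$$V_k\leqslant(9e\kappa^2P)^E\,e^{-k/(2P)}\,V_0.$$

Both $E$ and $\log(9e\kappa^2P)$ are $O(\log2\kappa)$. Moreover $a_k^2\leqslant2\kappa V_k$, and $V_0\leqslant3\kappa^2a_0^2$ because $\xi^0=Q(u^0)$. This proves (4.7). The evaluation count follows from Remark 3.1 and the bound on rejections in Lemma 3.1. □

The roles of the two operators can be exchanged.

COROLLARY 4.1. *Let* (A1) *hold with $\alpha>0$ and a known constant $L$. In place of* (A2), *suppose that $Q$ is the gradient of a convex function. Apply Algorithm* 3.1 *with $(Q/L,T)$ in place of $(T,Q)$, and replace the update of $\xi$ by*

$$\xi^+=\xi^k-\sigma\big\{Q(w)-P_\Omega[Q(w)-\xi^k/\sigma]\big\},\qquad\sigma=\frac\beta{8L}.$$

*Then* (4.7) *holds with $\ell=1+\log\kappa$.*

*Proof.* The pair $(Q/L,T)$ satisfies (1.2) with Lipschitz constant $1$ and modulus $\alpha/L$, so $\kappa$ is unchanged. Now $\xi^*=Tu^*$. The set $\Omega$ enters the proofs of Theorems 4.1 and 4.3 only through (4.3), which we verify for the new update.

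Put $q=P_\Omega[Q(w)-\xi^k/\sigma]$. Lemma 2.1 gives $\langle\xi^+,q-Q(u^*)\rangle\leqslant0$, while (1.1) gives $\langle\xi^*,q-Q(u^*)\rangle\geqslant0$. Since $\sigma(Q(w)-q)=\xi^k-\xi^+$, we obtain

$$\sigma\langle\xi^+-\xi^*,Q(w)-Q(u^*)\rangle\leqslant\langle\xi^k-\xi^+,\xi^+-\xi^*\rangle.$$

This is (4.3) for the new pair. □

COROLLARY 4.2. *Let* (A1) *hold with $\alpha>0$. In place of* (A2), *suppose that $T=T_0\circ W$, where $T_0$ is a nonexpansive gradient of a convex function and $W$ is a bijection with*

$$\vartheta^{-1}\|u-v\|\leqslant\|Wu-Wv\|\leqslant\|u-v\|\qquad\forall u,v.$$

*Assume that $T_0$ and $W^{-1}$ can be evaluated. Apply Algorithm* 3.1 *to $(T_0,Q\circ W^{-1})$, using Remark* 3.2 *if necessary, and map the iterates back by $W^{-1}$. Then relative error $\varepsilon$ is reached with*

$$O\big(\vartheta\kappa\log^2(2\vartheta\kappa)\,(\log(1/\varepsilon)+\log^2(2\vartheta\kappa))\big)$$

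*values of $Q$ and $W^{-1}$.*

*Proof.* The new pair satisfies (1.2) with constants $\vartheta L$ and $\alpha$, and its solution is $Wu^*$. Apply Theorem 4.3 with accuracy $\varepsilon/\vartheta$. □

Every pair satisfying (1.2) with $\alpha>0$ has such a factorization with $T_0=I$, $W=T$ and $\vartheta\leqslant\kappa$. Indeed, $T$ is then bi-Lipschitz, and hence onto by invariance of domain. This recovers the known exponent $2$ when $T^{-1}$ is available. For linear $T$, the polar decomposition gives $\vartheta=1$.

## 5. Examples

The first two examples show why an explicit method needs more than (1.2). The third exhibits the regime in which Theorem 4.3 gains the most.

EXAMPLE 5.1. Let $n=1$, $\Omega=\{0\}$ and $Tu=Q(u)=-u$. Then (1.2) holds with $\alpha=L=1$, and the solution is $u^*=0$. Iteration (1.3) becomes $u^{k+1}=(1+1/\beta)u^k$. From any $u^0\ne0$ it moves away from the solution, however the positive parameters are chosen. Thus [3, Theorem 4.2] fails for general $T$.

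EXAMPLE 5.2. Let $n\geqslant2$, $\Omega=\{0\}$, $u^0=0$ and $Tu=Q(u)=Uu-e_1$, where $U$ is an unknown orthogonal matrix. Again $\alpha=L=1$. Consider a deterministic method that queries at most $n-2$ points and then outputs $\hat u$.

We use the resisting-oracle argument of [12]. As the queries arrive, define $U$ on their span as a linear isometry into $e_1^\perp$. At the end, extend it to a hyperplane through the origin that contains the queries and $\hat u$. Send a unit normal $\nu$ of this hyperplane to $e_1$. Then $u^*=\nu$ and $\|\hat u-u^*\|\geqslant1=\|u^0-u^*\|$, so the method has made no progress.

EXAMPLE 5.3. Let $T$ be a nonexpansive gradient whose potential has strong convexity modulus $\mu>0$. Let $G$ be any monotone nonexpansive map, and put $Q=I+G\circ T$. Then (1.2) holds with $\alpha=\mu$ and $L=2$, so $\kappa=2/\mu$. The coefficient of $\log(1/\varepsilon)$ has order $\mu^{-2}$ in [10, Theorem 3.1] and order $\mu^{-3/2}$ in the usual mirror-prox estimate. In Theorem 4.3 it has order $\mu^{-1}(1+\log(1/\mu))^2$.

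## 6. Remarks

The exponent of $\kappa$ in Theorem 4.3 cannot be lowered. With $T=I$ and $\Omega=\{0\}$, problem (1.1) is the strongly monotone equation $Q(u)=0$. By [18], for large $\kappa$ and in sufficiently large dimension, every deterministic method needs at least a constant multiple of $\kappa\log(1/\varepsilon)$ values of $Q$ on some such equation, even among those arising from saddle point problems.

The method simplifies if $\alpha>0$ and a number $\beta\geqslant120L\ell^2$ is known. With this fixed parameter, Step 3 can be omitted, so no values of $f$ and no past iterates are needed. Put $d_k=\|w^k-u^*\|+\|u^k-w^k\|$. Then $\|u^k-u^*\|\leqslant d_k$ and $\|\xi^k-\xi^*\|\leqslant2\beta d_k$, so $V_k\leqslant\frac{17}2d_k^2$. By (4.1), (2.1) and Lemma 2.2,

$$V_k-V_{k+1}\geqslant\frac\alpha{2\beta}\|w^k-u^*\|^2+\frac\alpha{8L}\|u^k-w^k\|^2\geqslant\frac{\alpha d_k^2}{2\beta+8L}.$$

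Hence $V_{k+1}\leqslant\big(1-\frac\alpha{26\beta}\big)V_k$ at every step.

The results are theoretical: the constants have not been optimized, and no numerical tests are reported. We do not know whether the factor $\ell^2$ can be removed. For pairs in which neither operator has a convex potential, Corollary 4.2 needs an inverse, and we claim no improvement of the worst-case exponent $2$.
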